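\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ii}{\mathrm i}
\newcommand{\Rf}{\mathcal R_{\mathrm{fair}}}
\newcommand{\Ra}{\mathcal R_{\mathrm{all}}}

\title{Nearly Parametric Rates for Sequentially-Rerandomized\\
Switchback Experiments with Smooth Infinite-order Carryover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequentially-rerandomized switchback experiments (SRSB) treat every unit with probability one half in every period, whatever the past. Long treatment runs are then exponentially rare. Under infinite-order carryover, the available guarantees for estimating the effect of sustained treatment either retain a bias or lose a power of the sample size. We show that this loss can be avoided when bounded outcomes come from a cascade of $h$ geometrically decaying linear filters and analytic links. The filters and links may be unknown and may differ across units and periods. Suppose there are $N$ units, $T$ periods and no spillovers, with $n=NT$, $h$ fixed and $T/\log n\to\infty$. Over all estimators and all outcome-adaptive designs with conditional treatment probability one half, the minimax mean squared error is
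\[
n^{-1}\exp\bigl\{\Theta\bigl((\log n)^{h/(h+1)}\bigr)\bigr\}=n^{-1+o(1)} .
\]
For $h=1$ and decay rate $\rho$, it is $n^{-1}\exp\{\pi\sqrt{\log n/(6\log(1/\rho))}\}$ up to powers of $\log n$. SRSB attains these rates with an explicit weighting estimator, and no design of any kind improves on them in the worst case over the treatment schedules being compared. We also find the corresponding rates under geometrically decaying spillovers on a grid. A polynomial loss returns if only finitely many derivatives of the links are bounded, or if persistence can depend on the state or on the treatment.
\end{abstract}

\section{Introduction}

Platforms and advertisers usually experiment in order to decide whether a policy should be left on, and the effect of a policy that is left on builds up over time. An advertising campaign, for example, adds to a stock of awareness that decays from week to week, and sales respond to this stock with diminishing returns \citep{jin}. Every past assignment then matters for the current outcome, and it matters nonlinearly. The stock is not observed, and the response varies across regions and seasons.

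\citet{zeng} proposed SRSB for experiments on heterogeneous units in a changing environment. In each period, the design redraws the assignment until it balances lagged outcomes and covariates. Their theory covers carryover of order at most one. In their simulation with a latent stock of the kind just described, bias comes to dominate the error as persistence grows. They leave infinite-order carryover and spillovers as open problems.

There is reason to expect a discouraging answer. Under SRSB, a unit is treated $k$ times in a row with probability $2^{-k}$. Suppose carryover decays like $\rho^k=e^{-\lambda k}$ and there are $n$ observations. A comparison of units that stayed in one arm for $k$ periods can then have bias of order $\rho^k$ and variance of order $2^k/n$. The best $k$ gives mean squared error $n^{-2\lambda/(2\lambda+\log 2)}$, which is about $n^{-0.23}$ when $\rho=0.9$. \citet{hw23} proved that this rate is minimax for partially observed Markov systems under mixing and overlap assumptions alone.

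We show that a large nonparametric class of systems escapes this barrier. It consists of cascades in which treatment passes through $h$ stable linear filters, each followed by an analytic link. The simulation model of \citet{zeng} has $h=1$. A funnel in which awareness feeds a second stock, such as purchase intent, has $h=2$. We assume no stationarity and no similarity between units, and the analyst never sees the states. The following table gives the minimax mean squared error, multiplied by $n$, over all estimators and all fair designs (Definition~\ref{def:fair}). It assumes that $T$, and the side of the grid if there is one, grow faster than $\log n$.

\begin{center}
\begin{tabular}{ll}
\toprule
Model & $n\times$ minimax mean squared error\\
\midrule
Depth $1$, no spillovers & $\exp\{\pi\sqrt{\log n/(6\lambda)}+O(\log\log n)\}$\\
Depth $h$, no spillovers & $\exp\{\Theta((\log n)^{h/(h+1)})\}$\\
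Depth $h$, $d$-dimensional grid & $\exp\{\Theta((\log n)^{m/(m+1)})\}$, \ $m=\sum_{l=1}^h(d+1)^l$\\
Finite smoothness or nonlinear feedback & at least a positive power of $n$\\
\bottomrule
\end{tabular}
\end{center}

In the first three rows the error is $n^{-1+o(1)}$ for every fixed $\rho<1$. The reason is simplest at depth one. The interaction among the treatments at lags $k_1,\dots,k_j$ has size roughly $\rho^{k_1+\dots+k_j}$, whereas mixing alone gives only $\rho^{\max k_i}$. It therefore suffices to estimate interactions whose lags have a small \emph{sum}. These correspond to partitions of integers into distinct parts, and the constant in the first row comes from the formula of \citet{hr}. In deeper cascades, the sum is replaced by the length of a shortest tree.

Two literatures are relevant. The first handles interference by design, holding treatment fixed over blocks of time or clusters of units. \citet{bsz} and \citet{hu26} do so for finite-order carryover, \citet{hw22} for geometric mixing, and \citet{leung} and \citet{jia} for spatial and spatio-temporal interference. Under geometric mixing, long blocks estimate the effect of sustained treatment with only a logarithmic loss and need no smoothness. They remain preferable if that is the only target and blocks are feasible. Our results apply when treatment is redrawn in every period, and when one experiment must serve to evaluate many schedules, such as pulsed advertising. For the second task, our lower bounds cover every design.

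The second literature keeps Bernoulli randomization and changes the estimator, and it contains the closest work. Besides \citet{hw23}, it includes the first-order corrections of \citet{farias}, \citet{johari} and \citet{peng}, whose bias bounds contain a Taylor remainder that does not shrink with $n$. \citet{peng} also use smoothness and point out higher-order versions. \citet{cortez} give an unbiased estimator when interactions above a fixed order vanish. Our weights have the same form as theirs, which goes back to the cross-correlation method of \citet{ls}, but use a different family of interactions. Truncating an analytic function by a weighted sum of indices is a known idea in approximation theory \citep{cds,go}. Our contributions are the tree families for cascades and their count, the analysis under outcome-adaptive rerandomization, and the matching lower bounds.

Section~\ref{sec:setup} sets up the problem. Section~\ref{sec:carry} treats infinite-order carryover, and Section~\ref{sec:spill} adds spillovers. Proofs are in the appendix.

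\section{Setup \& Assumptions}\label{sec:setup}

\subsection{Multi-unit Switchback Experiments}

There are $N$ units and $T$ periods. We call $u=(i,t)$ a \emph{cell} and write $n=NT$. Cell $u$ receives a treatment $W_u\in\{0,1\}$, which we code as $Z_u=2W_u-1$. The potential outcomes $Y_u(z)$, $z\in\{-1,1\}^n$, are fixed and do not depend on treatments in later periods. We observe $Y_u=Y_u(Z)$. For two schedules $x,x'\in\{-1,1\}^n$, the estimand is
\[
\bar\tau(x,x')=\frac1n\sum_u\{Y_u(x)-Y_u(x')\}.
\]
The main case is the total effect $\bar\tau=\bar\tau(\mathbf 1,-\mathbf 1)$ of always treating against never treating.

Without spillovers, we set $\dist(i,i)=0$ and $\dist(i,j)=\infty$ for $i\ne j$, and call this the case $d=0$. In Section~\ref{sec:spill}, $\dist$ is the distance on a $d$-dimensional grid. For $u=(i,t)$ and $v=(j,s)$, let
\[
\delta(u,v)=t-s+\dist(i,j)\quad\text{if }s\le t,\qquad \delta(u,v)=\infty\quad\text{if }s>t.
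\]
Fix $\rho\in(0,1)$, $B\ge1$ and an integer $h\ge1$. Put $\lambda=\log(1/\rho)$ and $\rho^\infty=0$.

\begin{assumption}[Analytic cascade of depth $h$]\label{as:cascade}
We have $Y_u(z)=X^h_u(z)$, where $X^0_u(z)=z_u$ and
\begin{equation}\label{eq:cascade}
X^l_u(z)=g^l_u\Bigl(\sum_v A^l_{uv}X^{l-1}_v(z)\Bigr),\qquad l=1,\dots,h.
\end{equation}
The matrices satisfy $\|A^l_{uv}\|\le\rho^{\delta(u,v)}$. The links $g^l_u$ are smooth maps between Euclidean spaces of any finite dimensions. At every argument reached as $z$ ranges over $[-1,1]^n$, their derivatives satisfy, in operator norm,
\begin{equation}\label{eq:analytic}
\|\nabla^k g^l_u\|\le B^{k+1}k!\qquad\text{for all }k\ge0.
\end{equation}
\end{assumption}

The case $k=0$ gives $|Y_u|\le B$. Each cell has its own unknown matrices and links, which absorb baselines, seasonality and realized shocks. The Markovian model of \citet{zeng},
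\[
V_{i,t}=\rho V_{i,t-1}+W_{i,t-1}+\nu_{i,t},\qquad
Y_{i,t}=b_{i,t}+\tfrac12(1+W_{i,t})\tanh V_{i,t},
\]
has depth one when $b_{i,t}$ is bounded. The argument of its link is $(Z_{i,t},\sum_{k\ge1}\rho^kZ_{i,t-k})$. More generally, suppose each unit follows a triangular system
\[
V^l_t=P^l_tV^l_{t-1}+f^l_t(W_t,V^1_t,\dots,V^{l-1}_t)\quad(l\le h),\qquad
Y_t=f_t(W_t,V^1_t,\dots,V^h_t),
\]
with $\|P^l_t\|\le\rho$, bounded initial states, and maps that satisfy \eqref{eq:analytic} everywhere. After rescaling and enlarging $B$, this is a cascade of depth $h$ in which each layer passes the earlier states along. The main restriction is that the persistence $P^l_t$ responds neither to treatment nor to the state.

\subsection{Sequential Rerandomization and Fair Designs}

A design draws the treatments for period $t$ from a distribution that may depend on all earlier treatments and outcomes, and on covariates that we hold fixed throughout. In each period, SRSB draws up to $n_0$ independent uniform splits of the units into equal arms. It implements the first whose Mahalanobis imbalance is below a threshold, or the best one if none is. The blocked version draws the splits within the previous period's arms. We allow either version, any threshold, and any balancing variables computed from the past. If the number of units is odd, one unit receives an independent coin. Asymptotic statements assume $\log n_0=O(\log n)$.

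\begin{definition}\label{def:fair}
Let $r_n=\lceil 2\lambda^{-1}\log n\rceil$. A design is \emph{fair} if, given the past, the current treatments of the units within distance $r_n$ of any one unit are independent fair coins. Without spillovers, this only requires $\PP(W_{i,t}=1\mid\text{past})=1/2$.
\end{definition}

Without spillovers, SRSB, complete randomization and Bernoulli randomization are all fair. We study two minimax risks,
\[
\Rf=\inf_{\text{fair designs}}\ \inf_{\hat\tau}\ \sup_Y\ \E(\hat\tau-\bar\tau)^2,\qquad
\Ra=\inf_{\text{all designs}}\ \sup_{x,x'}\ \inf_{\hat\tau}\ \sup_Y\ \E\{\hat\tau-\bar\tau(x,x')\}^2 .
\]
Here $\hat\tau$ is any function of the data, and $Y$ ranges over Assumption~\ref{as:cascade} unless stated otherwise. In $\Ra$ the design is unrestricted, but it is chosen without knowing which schedules will be compared. Constants may depend on $\rho,B,h,d$ and on the bound for $\log n_0/\log n$.

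\section{SRSB With Infinite-order Carryover Effects}\label{sec:carry}

In this section there are no spillovers. We leave the SRSB design unchanged and replace its estimator.

\subsection{Choosing the Interactions}

For a set $S$ of cells, let $\chi_S(z)=\prod_{v\in S}z_v$. Each potential outcome has a unique expansion $Y_u(z)=\sum_S\widehat Y_u(S)\chi_S(z)$. Define the \emph{cost} of $S$ at depth $l$ by
\begin{equation}\label{eq:cost}
c_1(u,S)=\sum_{v\in S}\delta(u,v),\qquad
c_l(u,S)=\min_{\mathcal P}\sum_{P\in\mathcal P}\min_v\{\delta(u,v)+c_{l-1}(v,P)\},
\end{equation}
where $\mathcal P$ ranges over partitions of $S$ into nonempty blocks, and $c_l(u,\emptyset)=0$. This is the length of the shortest tree with $l$ levels that joins $u$ to $S$. Induction on $l$ and the triangle inequality give
\begin{equation}\label{eq:props}
c_l(u,S')\le c_l(u,S)\quad\text{for }S'\subseteq S,\qquad
\delta(u,v)\le c_l(u,S)\quad\text{for }v\in S.
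\end{equation}
For an integer $L\ge0$, let $\Lambda_u=\{S:c_h(u,S)\le L\}$ and $Q(L)=\max_u|\Lambda_u|$. Our estimator is
\begin{equation}\label{eq:est}
\hat\tau_L=\frac1n\sum_u w_uY_u,\qquad
w_u=\sum_{S\in\Lambda_u}\{\chi_S(x)-\chi_S(x')\}\chi_S(Z).
\end{equation}

Consider the total effect at depth one. Then $w_{i,t}$ is the sum of the coefficients of $1,y,\dots,y^L$ in
\[
\prod_{k}(1+Z_{i,t-k}y^k)-\prod_{k}(1-Z_{i,t-k}y^k),\qquad 0\le k\le\min(L,t-1),
\]
which takes $O(L^2)$ operations. The choice $L=0$ gives the difference in means. Apart from the first period, $L=1$ gives the comparison of ``stay'' groups in \citet{zeng}. Larger $L$ departs sharply from that comparison: at $L=10$, the family $\Lambda_u$ keeps $86$ of the $2048$ sets of lags in $\{0,\dots,10\}$.

\subsection{Estimation and Inference}

The first result is a finite-sample bound that needs no model. Let
\[
\varepsilon_L=\max_u\sum_{S\notin\Lambda_u}|\widehat Y_u(S)|
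\]
measure the omitted interactions.

\begin{proposition}\label{prop:mse}
Suppose $|Y_u(z)|\le B$ for all $u$ and $z$. Under SRSB, for all $x,x'$ and $L$,
\[
\bigl[\E\{\hat\tau_L-\bar\tau(x,x')\}^2\bigr]^{1/2}
\le 2\sqrt{Q(L)}\,\Bigl\{(B+\varepsilon_L)\sqrt{\kappa K_L/n}+2\varepsilon_L\Bigr\},
\]
where $\kappa=8\log(2n_0)$ and $K_L=L+1$.
\end{proposition}

Under Assumption~\ref{as:cascade}, $\varepsilon_L$ decays exponentially while $Q(L)$ grows subexponentially. This leads to the main result.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{as:cascade} holds with no spillovers, $n\to\infty$ and $T/\log n\to\infty$. Let $\mathcal R$ be either $\Rf$ or $\Ra$.
\begin{enumerate}
\item[(a)] If $h=1$, then
\[
\log(n\mathcal R)=\pi\sqrt{\frac{\log n}{6\lambda}}+O(\log\log n).
\]
\item[(b)] For every fixed $h$, $\ \log(n\mathcal R)\asymp(\log n)^{h/(h+1)}$.
\end{enumerate}
The upper bounds are attained by SRSB with $\hat\tau_L$, uniformly in $x,x'$, for the choice of $L$ in \eqref{eq:L}. The lower bounds hold even if all states are scalar and every link is zero or a shifted cosine.
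\end{theorem}

The number of units may be fixed or may grow. At depth one, the hard instances have states $V_t=\rho_tV_{t-1}+\beta_tZ_t$ with $\rho_t\in\{0,\rho\}$ and $|\beta_t|\le1$. A single stock with time-varying coefficients and link thus already forces the factor in part (a).

\paragraph{Tuning.}
The choice $L=\lceil\log n\cdot\log\log n\rceil$ uses neither $\rho$ nor $B$. By Proposition~\ref{prop:mse} and Lemmas~\ref{lem:count} and~\ref{lem:tail}, it still gives mean squared error $n^{-1+o(1)}$.

\paragraph{Confidence intervals.}
Given $B$ and a bound on $\varepsilon_L$, divide the right side of Proposition~\ref{prop:mse} by $\sqrt\alpha$. By Markov's inequality, this is the half-length of a finite-sample interval with coverage at least $1-\alpha$. Our lower bounds on the error hold with probability at least $1/4$ (Lemma~\ref{lem:lower}). So for fixed $\alpha<1/4$, this length is optimal among fixed-length intervals under fair designs, to the precision of Theorem~\ref{thm:main}.

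\paragraph{What to balance.}
Let $\widetilde Y_{i,t}$ be a prediction of $Y_{i,t}$ made before period $t-L$. Grouping terms by their most recent treatment gives $\sum_uw_u\widetilde Y_u=\sum_s\sum_iZ_{i,s}H_{i,s}$, where the scalar $H_{i,s}$ is known before period $s$. A split that balances $H_{i,s}$ at threshold $\zeta$ has $(\sum_iZ_{i,s}H_{i,s})^2\le\zeta\sum_iH_{i,s}^2$. Under independent coins, the conditional mean of this square is $\sum_iH_{i,s}^2$. One balancing variable therefore controls the predicted part of the estimator.

\subsection{Finite Smoothness and Feedback}

The next result shows that neither the smoothness nor the fixed persistence in Assumption~\ref{as:cascade} can simply be dropped.

\begin{theorem}\label{thm:poly}
Suppose there are no spillovers, $n\to\infty$ and $T/\log n\to\infty$. Consider any one of the following classes.
\begin{enumerate}
\item[(a)] Depth-one cascades in which \eqref{eq:analytic} is required only for $k\le s$, for a fixed integer $s\ge1$.
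\item[(b)] States $V_t=\rho_t\cos(\psi_t+V_{t-1})+\beta_tZ_t$, with $|\rho_t|\le\rho$ and $|\beta_t|\le1$.
\item[(c)] States $V_t=(\rho_t+\beta_tZ_t)V_{t-1}+\nu_t$, with $|\beta_t|\le\rho_t\le\rho/2$ and $|\nu_t|\le1$.
\end{enumerate}
In (b) and (c), $V_0=0$, the outcome is $Y_t=\alpha_t\cos(\phi_t+V_t)$ with $|\alpha_t|\le1$, and all coefficients are unknown and may depend on the unit. For each class there is $c_0>0$ such that $\min(\Rf,\Ra)\ge n^{-1+c_0}$ for large $n$. In (a), any $c_0<\log2/(2s\lambda+\log2)$ is allowed.
\end{theorem}

The systems in (b) and (c) are analytic and contract at rate $\rho$, which may be arbitrarily small. Under fair designs, they are nevertheless asymptotically harder than cascades of any fixed depth and any fixed persistence below one.

\section{Spillover Effects}\label{sec:spill}

Now let the units be the points of the grid $\{1,\dots,M\}^d$, $d\ge1$, with the $\ell_1$ distance. Assumption~\ref{as:cascade} then lets each outcome depend on the whole treatment history of every unit. Let $b_k$ be the number of points of $\mathbb Z^d$ with $\ell_1$ norm at most $k$. Thus $b_k\sim2^dk^d/d!$, and $b_k=1$ when $d=0$. For each $u$, at most $b_k$ cells $v$ have $\delta(u,v)=k$, and likewise with the roles of $u$ and $v$ reversed.

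\subsection{Stratified SRSB Design}

Rerandomization correlates the treatments of different units, which can bias estimates of interactions between neighbors. We avoid this by balancing only among units that are far apart.
\begin{enumerate}
\item Divide the units into strata so that any two units in a stratum are more than $2r_n$ apart. Greedy coloring needs at most $b_{2r_n}=O((\log n)^d)$ strata.
\item In each period, run the SRSB step in every stratum, independently given the past.
\end{enumerate}
A ball of radius $r_n$ contains at most one unit from each stratum, so this design is fair.

\subsection{Estimation and Inference}

We use the estimator \eqref{eq:est}, with costs computed from the grid distance. For $L\le r_n$, Proposition~\ref{prop:mse} holds for the stratified design with $K_L=\sum_{k\le L}b_k$, and it yields confidence intervals as before. Appendix~\ref{app:prop} proves both versions.

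\begin{theorem}\label{thm:spill}
Suppose Assumption~\ref{as:cascade} holds on the grid, with $d$ and $h$ fixed, $n\to\infty$ and $\min(M,T)/\log n\to\infty$. Let $\mathcal R$ be either $\Rf$ or $\Ra$. Then
\[
\log(n\mathcal R)\asymp(\log n)^{m/(m+1)},\qquad m=\sum_{l=1}^h(d+1)^l .
\]
If $h=1$, then $\log(n\mathcal R)\sim\mu_d\{\log n/(2\lambda)\}^{(d+1)/(d+2)}$, where
\[
\mu_d=\frac{d+2}{d+1}\{(d+1)I_d\}^{1/(d+2)},\qquad
I_d=2^d\sum_{j\ge1}\frac{(-1)^{j+1}}{j^{d+2}} .
\]
The upper bounds are attained by stratified SRSB with $\hat\tau_L$, uniformly in $x,x'$, for the choice of $L$ in \eqref{eq:L}.
\end{theorem}

The effect of treating every unit in every period can thus be estimated with mean squared error $n^{-1+o(1)}$, without clusters or blocks of time. The same upper bounds hold under plain Bernoulli randomization, which is the case of singleton strata. Apart from the value of $\mu_d$, they use the grid only through the bound $O((1+k)^d)$ on the size of a ball of radius $k$.

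\section{Discussion}

For analytic cascades with geometric decay, randomizing afresh in every period costs only a factor $n^{o(1)}$, even though carryover and spillovers have unbounded range. Depth and spatial dimension determine the order of the logarithm of this factor. Persistence affects only the constant in front of it.

Several questions remain. We have not found that constant for $h\ge2$. The rates are asymptotic, and the factor $n^{o(1)}$ may be large at realistic sample sizes when $h$ or $d$ is large. Our intervals use worst-case bounds, and we have not proved a central limit theorem. Finally, we evaluate fixed schedules. A target policy that reacts to outcomes introduces feedback, and Theorem~\ref{thm:poly} suggests that such policies are harder to evaluate.

\appendix

\section{Proof of Proposition \ref{prop:mse}}\label{app:prop}

\begin{proof}
A \emph{stage} is the assignment of one stratum in one period. Without spillovers there is a single stratum. A unit left over from an odd stratum forms its own stage. Order the stages by period, and arbitrarily within a period.

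\medskip\noindent\textbf{Step 1: One stage.}
We claim that, conditionally on earlier stages, the treatments in a stage satisfy
\begin{equation}\label{eq:stage}
\E Z_v=0,\qquad \E\Bigl(\sum_va_vZ_v\Bigr)^2\le\kappa\sum_va_v^2
\end{equation}
for any $a$ determined by those earlier stages. This is clear for a single coin. Otherwise, draw all $n_0$ candidates in advance. Negating all of them preserves their joint law and their imbalances, and it negates the selected split. This proves the first claim.

A candidate $Z^*$ can be generated by pairing the units at random, within blocks if there are any, and tossing a coin in each pair. Let $\|a\|=1$ and $V=\sum_va_vZ^*_v$. The squared differences of $a$ within pairs sum to at most $2$, so $\E e^{yV}\le e^{y^2}$ for real $y$. With $G$ an independent standard normal,
\[
\E e^{V^2/8}=\E e^{VG/2}\le\E e^{G^2/4}=\sqrt2 .
\]
By Jensen's inequality, the largest $V^2$ among the candidates has mean at most $8\log(\sqrt2n_0)\le\kappa$. The selected split is one of the candidates, so \eqref{eq:stage} follows.

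\medskip\noindent\textbf{Step 2: Sums of local functions.}
The window $\mathcal U_u=\{v:\delta(u,v)\le L\}$ meets each stage in at most one cell. By \eqref{eq:stage}, its treatments are independent fair signs, so the $\chi_S(Z)$ with $S\subseteq\mathcal U_u$ are orthonormal.

Let $\xi_u$ be any function of these treatments. Expand it in the $\chi_S$ and group terms by their last assigned cell. This gives
\[
\xi_u-\E\xi_u=\sum_{v\in\mathcal U_u}Z_vH_{uv},\qquad \sum_v\E H_{uv}^2=\Var\xi_u,
\]
where $H_{uv}$ is determined before the stage of $v$. Put $H_v=\sum_uH_{uv}$, a sum of at most $K_L$ terms. The contributions of the stages to $\sum_vZ_vH_v$ are martingale differences. By \eqref{eq:stage} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:var}
\Var\sum_u\xi_u\le\kappa\sum_v\E H_v^2\le\kappa K_L\sum_u\Var\xi_u .
\end{equation}

\medskip\noindent\textbf{Step 3: The estimator.}
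Write $Y_u=f_u+e_u$ with $f_u=\sum_{S\in\Lambda_u}\widehat Y_u(S)\chi_S$. Then $|e_u|\le\varepsilon_L$ and $|f_u|\le B+\varepsilon_L$. By \eqref{eq:props}, every $S\in\Lambda_u$ lies in $\mathcal U_u$. Orthonormality gives $\E w_u^2\le4Q(L)$, and it shows that $\xi_u=w_uf_u(Z)$ has mean $f_u(x)-f_u(x')$. Hence
\[
\hat\tau_L-\bar\tau(x,x')=\frac1n\sum_u(\xi_u-\E\xi_u)+\frac1n\sum_u\{w_ue_u(Z)-e_u(x)+e_u(x')\}.
\]
By \eqref{eq:var}, the first term has $L_2$ norm at most $2(B+\varepsilon_L)\sqrt{\kappa K_LQ(L)/n}$. The second has $L_2$ norm at most $(2\sqrt{Q(L)}+2)\varepsilon_L\le4\sqrt{Q(L)}\,\varepsilon_L$.
\end{proof}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:spill}}

We treat all $d\ge0$ together. Put
\[
D=d+1,\qquad m=D+\dots+D^h,\qquad \gamma=m/(m+1).
\]
When $d=0$ we have $m=h$, and conditions on $M$ are to be ignored. The constant $C$ may change from line to line. We use three lemmas, proved in Appendices~\ref{app:count}--\ref{app:lower}.

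\begin{lemma}\label{lem:count}
For $L\ge1$, $\log Q(L)\le CL^\gamma$. If $h=1$, $T\ge L+1$ and $M\ge2L+1$, then $\log Q(L)\sim\mu_dL^\gamma$ as $L\to\infty$. If also $d=0$, then $\log Q(L)=\pi\sqrt{L/3}+O(\log L)$.
\end{lemma}

\begin{lemma}\label{lem:tail}
Let $\lambda_1=\lambda$, and $\lambda_h=\lambda/2$ for $h\ge2$. Under Assumption~\ref{as:cascade}, for $L\ge2$,
\[
\varepsilon_L\le\exp(-\lambda_hL+CL^\gamma\log L).
\]
\end{lemma}

Let $\ii=\sqrt{-1}$, and let $\sigma z$ denote the entrywise product of sign vectors. For a real function $U$ of the treatments, define $\Gamma(U,S)=\E[\chi_S(\sigma)e^{\ii U(\sigma)}]$, where $\sigma$ is a uniform sign vector.

\begin{lemma}\label{lem:lower}
Let $\mathcal U_1,\dots,\mathcal U_J$ be disjoint sets of cells, and let $u_j\in\mathcal U_j$ lie in the last period of $\mathcal U_j$. Suppose the units of each $\mathcal U_j$ lie in a ball of radius $r_n$. For each $j$, let $\mathcal S_j$ be a family of $Q_0$ subsets of $\mathcal U_j$ of odd size. For each $S\in\mathcal S_j$, let $U_{j,S}$ be a function of the treatments in $\mathcal U_j$ with $|\Gamma(U_{j,S},S)|\ge\epsilon$.

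Suppose that, for all $S_j\in\mathcal S_j$, signs $\sigma_j$ and phases $\phi_j$, the model contains the array
\[
Y_{u_j}(z)=\cos\{\phi_j+U_{j,S_j}(\sigma_jz)\}\quad(j\le J),\qquad Y_u=0\quad\text{for all other }u .
\]
Suppose also that $\Delta=\min(J\epsilon^2,Q_0)\ge2048$. Then for every design there is a schedule $x$ such that, for every estimator,
\[
\sup_Y\PP\Bigl(|\hat\tau-\bar\tau(x,-x)|\ge\frac{\sqrt{J\Delta}}{8n}\Bigr)\ge\frac14 .
\]
For a fair design one may take $x=\mathbf 1$. In particular, $\min(\Rf,\Ra)\ge J\Delta/(256n^2)$.
\end{lemma}

We also use three facts about $\Gamma$.
\begin{enumerate}
\item[(F1)] If $U$ and $U'$ depend on disjoint sets of cells, which contain $S$ and $S'$ respectively, then $\Gamma(U+U',S\cup S')=\Gamma(U,S)\Gamma(U',S')$.
\item[(F2)] For $a\in[0,1]$, $|\Gamma(az_v,\{v\})|=\sin a\ge a/2$.
\item[(F3)] For $a\in[0,1]$, some phase $\psi$ satisfies $|\Gamma(a\cos(\psi+U),S)|\ge(a/4)|\Gamma(U,S)|$.
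\end{enumerate}
The first two are immediate. For the third, a change of variables gives
\[
\frac1{2\pi}\int_0^{2\pi}e^{-\ii\psi}e^{\ii a\cos(\psi+U)}\,d\psi
=\ii e^{\ii U}\cdot\frac1{2\pi}\int_0^{2\pi}\cos\psi\,\sin(a\cos\psi)\,d\psi .
\]
The last factor is at least $a/4$, because $y\sin(ay)\ge ay^2/2$ for $|y|\le1$. Multiplying by $\chi_S$ and averaging over the signs proves (F3).

\begin{proof}[Proof of the theorems]
\textbf{Step 1: Upper bounds.}
Take
\begin{equation}\label{eq:L}
L=\Bigl\lceil\frac{\log n}{2\lambda}+C_1(\log n)^\gamma\log\log n\Bigr\rceil\quad\text{if }h=1,\qquad L=r_n\quad\text{if }h\ge2 .
\end{equation}
For large $n$ we have $L\le r_n$. If $C_1$ is large enough, Lemma~\ref{lem:tail} gives $\varepsilon_L\le n^{-1/2}$. Proposition~\ref{prop:mse} then bounds the mean squared error by $C(\log n)^{D+1}Q(L)/n$, uniformly in $x,x'$. The design is fair by \eqref{eq:stage}, so this bounds both risks. Lemma~\ref{lem:count} now gives all the upper bounds. For $d=0$ and $h=1$, note that $\sqrt L=\sqrt{\log n/(2\lambda)}+O(\log\log n)$.

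\medskip\noindent\textbf{Step 2: Lower bound for $h=1$.}
Let $L=\lfloor\log n/(2\lambda)-C_2(\log n)^\gamma\rfloor$. Pack the cells with $J\ge n/(CL^D)$ disjoint boxes of spatial side $2L+1$ and duration $L+1$. Let $u_j$ be the central cell in the last period of box $j$, and let $\mathcal U_j=\{v:\delta(u_j,v)\le L\}$.

Let $\mathcal S_j$ consist of the odd sets in $\Lambda_{u_j}$. Adding or removing $u_j$ does not change the cost of a set, so $Q_0=Q(L)/2$. Put
\[
U_{j,S}(z)=\sum_{v\in S}\rho^{\delta(u_j,v)}z_v .
\]
The arrays in Lemma~\ref{lem:lower} then satisfy Assumption~\ref{as:cascade}. By \eqref{eq:props}, $2^{|S|}\le Q(L)$. So (F1) and (F2) give
\[
|\Gamma(U_{j,S},S)|\ge\rho^L2^{-|S|}\ge\rho^L/Q(L)=:\epsilon .
\]
Since $\log Q(L)\le C(\log n)^\gamma$, a large enough $C_2$ ensures $J\epsilon^2\ge Q(L)$ for large $n$. Lemma~\ref{lem:lower} yields $n\mathcal R\ge Q(L)/(CL^D)$, and Lemma~\ref{lem:count} gives the stated bounds. For $d=0$, note that $\sqrt L=\sqrt{\log n/(2\lambda)}+O(1)$.

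\medskip\noindent\textbf{Step 3: Lower bound for $h\ge2$.}
Let $p_0=0$ and $p_l=Dp_{l-1}+1$, so that $Dp_h=m$. Let $k=\lfloor c_0(\log n)^{1/(m+1)}\rfloor$, with $c_0>0$ chosen below. Take the $\mathcal U_j$ to be disjoint $D$-dimensional space-time cubes of side $k^{p_h}=o(\log n)$. Each has $k^m$ cells, and there is room for $J\ge n/(Ck^m)$ of them. Let $\mathcal S_j$ contain all odd subsets of $\mathcal U_j$, so $Q_0=2^{k^m-1}$.

Give these cubes level $h$. Split each cube of level $l\ge1$ into children of level $l-1$ and side $k^{p_{l-1}}$. Cubes of level $0$ are cells. The \emph{anchor} of a cube is its corner with the largest coordinates, and $u_j$ is the anchor of $\mathcal U_j$. For a child $E'$ of $E$, let $a_{E'}=\rho^{\delta(u,v)}$, where $u$ and $v$ are the anchors of $E$ and $E'$. Given $S$, define
\[
U_E=\sum_{v\in E\cap S}a_vz_v\quad\text{at level }1,\qquad
U_E=\sum_{\text{children }E'}a_{E'}\cos(\psi_{E'}+U_{E'})\quad\text{at higher levels}.
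\]
Choose the phases from the bottom up by applying (F3) to $U_{E'}$ and $S\cap E'$. Let $U_{j,S}=U_{\mathcal U_j}$.

The resulting arrays satisfy Assumption~\ref{as:cascade}. Indeed, in layer $l$ the anchor of each cube $E$ of level $l$ applies a shifted cosine to $U_E$, and all other links are zero. The signs $\sigma_j$ are absorbed in the first-layer weights.

By (F1)--(F3), $|\Gamma(U_{j,S},S)|\ge\prod_{E'}(a_{E'}/4)$, where the product is over all cubes of level below $h$ in $\mathcal U_j$. There are $k^{m-Dp_{l-1}}$ cubes of level $l-1$, and each has $a_{E'}\ge\rho^{Dk^{p_l}}$. Since $p_l-Dp_{l-1}=1$,
\[
|\Gamma(U_{j,S},S)|\ge4^{-hk^m}\rho^{hDk^{m+1}}\ge n^{-1/4}=:\epsilon
\]
when $c_0$ is small enough. Then $J\epsilon^2\ge Q_0$ for large $n$. Lemma~\ref{lem:lower} gives $n\mathcal R\ge2^{k^m}/(Ck^m)$, and $k^m\asymp(\log n)^\gamma$.
\end{proof}

\section{Proof of Theorem \ref{thm:poly}}

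\begin{proof}
Cut each unit's time line into intervals of $K+1$ periods, and let $\mathcal U_j$ be the last $K$ periods of interval $j$. Let $\mathcal S_j$ contain all odd subsets of $\mathcal U_j$, so $Q_0=2^{K-1}$. In each case we verify the hypotheses of Lemma~\ref{lem:lower} with $\epsilon=e^{-aK}/C$ for a constant $a>0$. We then take $K=\lfloor\log n/(2a+\log2)\rfloor$, so that $J\ge n/(CK)$ and $\Delta\ge2^K/(CK)$. Both risks are at least $2^K/(CK^2n)$, which proves the claim for any $c_0<\log2/(2a+\log2)$.

\medskip\noindent(a) Let $\eta=\rho^{sK}/C_s$ and
\[
U_{j,S}(z)=\eta\cos\Bigl(\psi+\frac\pi2\sum_{v\in S}z_v\Bigr).
\]
Since $e^{\ii\pi z_v/2}=\ii z_v$, (F3) gives a phase $\psi$ with $|\Gamma(U_{j,S},S)|\ge\eta/4$. The outcome is obtained from the filter $y=\rho^K\sum_{v\in S}\sigma_vz_v$ and the link
\[
g(y)=\cos\{\phi+\eta\cos(\psi+\pi y/(2\rho^K))\}.
\]
The first $s$ derivatives of the expression in braces are at most $(\pi/2)^s/C_s$ in size. If $C_s$ is large enough, the chain rule bounds those of $g$ by $1$. Thus $a=s\lambda$.

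\medskip\noindent(b) Set $\rho_t=0$ in the first period of $\mathcal U_j$ and $\rho_t=\rho$ in the others. Set $\beta_t=1$ for $t\in S$ and $\beta_t=0$ otherwise. Let $U_{j,S}$ be the final state. Choosing the $\psi_t$ in order by (F3), and using (F1) and (F2), gives $|\Gamma(U_{j,S},S)|\ge(\rho/8)^K$.

\medskip\noindent(c) In the period before $\mathcal U_j$, reset the state to $1$ by taking $\rho_t=\beta_t=0$ and $\nu_t=1$. Within $\mathcal U_j$, take $\nu_t=0$, $\rho_t=\rho/2$ and $\beta_t=(\rho/2)I(t\in S)$. The final state is
\[
U_{j,S}(z)=y\,I(z_v=1\text{ for all }v\in S),\qquad y=\rho^K2^{|S|-K}\le1.
\]
Hence $|\Gamma(U_{j,S},S)|=2^{-|S|}|e^{\ii y}-1|\ge(\rho/2)^K/2$.

In (b) and (c), the signs $\sigma_j$ are absorbed in the $\beta_t$. We set $\alpha_t=1$ at the cells $u_j$ and $\alpha_t=0$ elsewhere.
\end{proof}

\section{Proof of Lemma \ref{lem:count}}\label{app:count}

\begin{proof}
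\textbf{Step 1: General depth.}
For $\theta\in(0,1]$, let $G_l(\theta)=\max_u\sum_Se^{-\theta c_l(u,S)}$, and let $m_l=D+\dots+D^l$. We show by induction that $\log G_l(\theta)\le C\theta^{-m_l}$. For $l=1$,
\[
\log G_1(\theta)\le\sum_{k\ge0}b_k\log(1+e^{-\theta k})\le\sum_{k\ge0}b_ke^{-\theta k}\le C\theta^{-D}.
\]

Let $l\ge2$ and fix $u$. Call a pair $(v,P)$ with $P\ne\emptyset$ a \emph{branch}, with price $\delta(u,v)+c_{l-1}(v,P)$. For each $S$ of finite cost, fix a collection of branches that attains the minimum in \eqref{eq:cost}.

Let $r\ge1$. By \eqref{eq:props} and the triangle inequality, the block of any branch of price at most $r$ lies in $\{v':\delta(u,v')\le r\}$. This ball has at most $Cr^D$ cells. The set $S$ is determined by the union of its blocks of price at most $r$, together with its branches of price above $r$. Therefore
\[
\sum_Se^{-\theta c_l(u,S)}\le2^{Cr^D}\prod_{\text{price}>r}\bigl(1+e^{-\theta\cdot\text{price}}\bigr),
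\]
where the product is over all branches of price above $r$. Its logarithm is at most
\[
e^{-\theta r/2}\sum_ve^{-\theta\delta(u,v)/2}\,G_{l-1}(\theta/2)
\le C\theta^{-D}\exp\bigl(-\theta r/2+C\theta^{-m_{l-1}}\bigr).
\]
Since $m_{l-1}\ge1$, this is at most $1$ for $r=C'\theta^{-1-m_{l-1}}$ with $C'$ large. As $D(1+m_{l-1})=m_l$, the induction is complete.

Finally, $Q(L)\le e^{\theta L}G_h(\theta)$. Taking $\theta=L^{-1/(m+1)}$ gives $\log Q(L)\le CL^\gamma$.

\medskip\noindent\textbf{Step 2: Depth one.}
Under the stated conditions, $Q(L)$ counts the subsets of total cost at most $L$ in a ground set that has $b_k$ elements of cost $k$ for each $k\ge0$. Let $G(\theta)=\prod_k(1+e^{-\theta k})^{b_k}$. Choose a random subset $S$ with probability $e^{-\theta\,\mathrm{cost}(S)}/G(\theta)$, so that elements are included independently. Riemann sums and the identity
\[
\int_0^\infty y^d\log(1+e^{-y})\,dy=d!\sum_{j\ge1}(-1)^{j+1}j^{-d-2}
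\]
show that, as $\theta\to0$,
\[
\log G(\theta)\sim I_d\theta^{-D},\qquad
\E\,\mathrm{cost}(S)\sim DI_d\theta^{-D-1},\qquad
\Var\,\mathrm{cost}(S)=O(\theta^{-D-2}).
\]
The inequality $Q(L)\le e^{\theta L}G(\theta)$ at $\theta=(DI_d/L)^{1/(D+1)}$ gives $\log Q(L)\le(\mu_d+o(1))L^\gamma$.

For the converse, fix $\eta\in(0,1/2)$ and choose $\theta$ with $DI_d\theta^{-D-1}=(1-\eta)L$. By Chebyshev's inequality, the cost lies in $[(1-2\eta)L,L]$ with probability at least $1/2$ for large $L$. Each such set has probability at most $e^{-\theta(1-2\eta)L}/G(\theta)$, so
\[
Q(L)\ge\tfrac12e^{\theta(1-2\eta)L}G(\theta).
\]
Letting $L\to\infty$ and then $\eta\to0$ gives the matching bound.

When $d=0$, $Q(L)=2\sum_{k\le L}q(k)$, where $q(k)$ counts the partitions of $k$ into distinct positive parts. The formula $q(k)\sim e^{\pi\sqrt{k/3}}/(4\cdot3^{1/4}k^{3/4})$ of \citet{hr} gives the last claim.
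\end{proof}

\section{Proof of Lemma \ref{lem:tail}}

\begin{proof}
Equation \eqref{eq:cascade} defines $X^l_u$ on all of $[-1,1]^n$. Let $\partial_S$ differentiate once in each $z_v$, $v\in S$. We claim that, for $|S|=k\ge1$,
\begin{equation}\label{eq:decay}
\|\partial_SX^l_u\|\le(Ck)^{Ck}e^{-\lambda_lc_l(u,S)} .
\end{equation}
For $l=1$, the derivative is $\nabla^kg^1_u$ applied to the vectors $A^1_{uv}$, $v\in S$. Its norm is at most $B^{k+1}k!\,\rho^{c_1(u,S)}$.

For $l\ge2$, Fa\`a di Bruno's formula gives
\[
\|\partial_SX^l_u\|\le B^{k+1}k!\sum_{\mathcal P}\prod_{P\in\mathcal P}\sum_v\rho^{\delta(u,v)}\|\partial_PX^{l-1}_v\|,
\]
where $\mathcal P$ ranges over the at most $k^k$ partitions of $S$. Since $\sum_v\rho^{\delta(u,v)/2}\le C$, the induction hypothesis bounds the inner sum by
\[
(Ck)^{C|P|}\exp\Bigl[-\frac\lambda2\min_v\{\delta(u,v)+c_{l-1}(v,P)\}\Bigr].
\]
Multiplying over blocks and using \eqref{eq:cost} proves \eqref{eq:decay}.

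Half the difference between the values of a function at $z_v=1$ and $z_v=-1$ is the average of its derivative over $z_v\in[-1,1]$. Hence $\widehat Y_u(S)$ is an average of $\partial_SY_u$, and it also obeys \eqref{eq:decay}. In particular, it vanishes when $S$ has infinite cost.

Finite costs are integers. If $c_h(u,S)=j\ge2$, then \eqref{eq:props} and Lemma~\ref{lem:count} give $2^{|S|}\le Q(j)\le e^{Cj^\gamma}$, so $|S|\le Cj^\gamma$. There are at most $Q(j)$ such sets. Thus
\[
\varepsilon_L\le\sum_{j>L}\exp(-\lambda_hj+Cj^\gamma\log j).
\]
For $j=L+j'$ we have $j^\gamma\log j\le4\{L^\gamma\log L+(j')^\gamma\log j'\}$. The remaining sum over $j'\ge1$ converges because $\gamma<1$, which proves the lemma.
\end{proof}

\section{Proof of Lemma \ref{lem:lower}}\label{app:lower}

\begin{proof}
We compare two priors on the arrays, as in the method of fuzzy hypotheses \citep{tsy}.

\medskip\noindent\textbf{Step 1: The priors.}
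Fix a schedule $x$ and a number $a\in[0,\epsilon/2]$. Since $|\Gamma|\le1$, we have $a\le1/2$. Independently for each $j$, draw $S_j$ uniformly from $\mathcal S_j$ and draw uniform signs $\sigma_j$. Then draw $\phi_j\in[0,2\pi)$ with density
\[
\frac1{2\pi}\Bigl[1+a\,\chi_{S_j}(\sigma_jx)\operatorname{Re}\frac{e^{-\ii\phi}}{\Gamma(U_{j,S_j},S_j)}\Bigr].
\]
Let $\PP_a$ be the joint law of the array and the experiment. Note that $\PP_0$ does not depend on $x$.

For fixed $z$, let $\Theta_j(z)=\phi_j+U_{j,S_j}(\sigma_jz)$ modulo $2\pi$. Averaging over uniform signs gives
\[
\E\bigl[\chi_S(\sigma)e^{\ii U_{j,S}(\sigma z)}\bigr]=\chi_S(z)\Gamma(U_{j,S},S).
\]
It follows that $\Theta_j(z)$ has density
\begin{equation}\label{eq:density}
\frac{1+aF_j(xz)\cos\theta}{2\pi},\qquad F_j=\frac1{Q_0}\sum_{S\in\mathcal S_j}\chi_S .
\end{equation}
Thus $\E_aY_{u_j}(z)=aF_j(xz)/2$. All sets in $\mathcal S_j$ are odd, so $F_j(\pm\mathbf 1)=\pm1$. Hence $n\bar\tau(x,-x)$ is a sum of $J$ independent variables in $[-2,2]$, each with mean $a$.

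\medskip\noindent\textbf{Step 2: The data cannot separate the priors.}
Give the analyst the angles $\Theta_j=\Theta_j(Z)$, which determine the outcomes. The parameters $(S_j,\sigma_j,\phi_j)$ affect only the outcome at $u_j$. They are therefore independent of the other parameters and of all treatments up to and including the period of $u_j$, taken jointly. So, for any adaptive design, \eqref{eq:density} at $z=Z$ is the conditional density of $\Theta_j$ when it is revealed.

The assignment rules are the same under both priors. We use the chain rule for relative entropy and the inequality $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$. The divergence of the law of the data under $\PP_0$ from its law under $\PP_a$ is then at most
\[
\frac{a^2}2\sum_j\E_0F_j(xZ)^2 .
\]
Under a fair design, the treatments in $\mathcal U_j$ are independent fair signs, so the sum equals $J/Q_0$ for every $x$. Under any design, its average over uniform $x$ equals $J/Q_0$, so some $x$ makes it at most $J/Q_0$. Fix such an $x$ and set $a=\frac12\sqrt{\Delta/J}\le\epsilon/2$. The divergence is at most $1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$.

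\medskip\noindent\textbf{Step 3: Conclusion.}
For any estimator, Step 2 gives
\[
\PP_0(n\hat\tau>aJ/2)+\PP_a(n\hat\tau\le aJ/2)\ge3/4 .
\]
The mean of $n\bar\tau(x,-x)$ is $0$ under $\PP_0$ and $aJ$ under $\PP_a$. Under either prior, Chebyshev's inequality shows that it is at least $aJ/4$ away from its mean with probability at most $64/(a^2J)=256/\Delta\le1/8$. The probabilities of the event
\[
|\hat\tau-\bar\tau(x,-x)|\ge\frac{aJ}{4n}=\frac{\sqrt{J\Delta}}{8n}
\]
under the two priors therefore sum to at least $1/2$. One of them is at least $1/4$, and so is the supremum over fixed arrays.
\end{proof}

\end{document}
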